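\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\avg}{avg}

\title{\LARGE\bf Synthesis of Nonlinear Networks:\\ The Converse of Kron Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating the interior nodes of a network of monotone nonlinear resistors leaves a function of the boundary potentials whose Hessian is everywhere a Laplacian matrix of one fixed graph. We show that, locally, every function with this property is a limit of such reductions. The same holds globally if and only if the graph has no four mutually adjacent nodes. If it has four such nodes, then no test at a bounded number of operating points can recognize the limits.
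\end{abstract}

\section{Introduction}
\label{sec1}

Consider a circuit that is accessible only at $n$ of its nodes, the boundary nodes. Kron reduction starts from the circuit and computes the relation between the potentials and the currents at these nodes. \emph{Synthesis} goes the other way: a relation is prescribed, and a circuit exhibiting it is sought. For linear resistors a single fact settles both questions. The boundary relations are exactly the Laplacian matrices \cite{vds10}, so the remaining, central, nodes never produce anything new.

For monotone nonlinear resistors, van der Schaft, Besselink and Huijzer \cite{source} showed that the boundary currents are the gradient of a function whose Hessian is a Laplacian matrix at every point. They gave conditions under which this function belongs to a network without central nodes, and proposed the synthesis problem for further research. In the nonlinear case central nodes do produce new boundary relations \cite{klimm,chen}. This raises the question whether the Laplacian property is \emph{all} that a network imposes on its boundary.

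The present paper answers this question. Call a function \emph{admissible} for a graph $\Gamma$ if it depends only on potential differences and its Hessian is everywhere a Laplacian matrix with graph $\Gamma$. Call it \emph{synthesizable} if networks approximate it arbitrarily well on bounded sets. We prove the following.
\begin{enumerate}
\item Every function of potential differences with Lipschitz gradient becomes synthesizable when large enough linear conductances are added between the boundary nodes (Theorem \ref{thmuniv}).
\item Every admissible function is synthesizable near each point. It is synthesizable globally if its Hessian stays close to a constant matrix (Theorem \ref{thmlocal}).
\item All functions admissible for $\Gamma$ are synthesizable if and only if $\Gamma$ does not contain the complete graph $K_4$. If it does, then for every $m$ there is an admissible function which is not synthesizable, although near any $m$ points it coincides with one that is (Theorem \ref{thmglobal}).
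\end{enumerate}
Thus two-terminal elements, each described by a function of one variable, can locally generate an essentially arbitrary function of $n-1$ variables. The obstructions to synthesis are global, and they begin at four terminals.

These results are derived in Section \ref{sec2}; all the networks are constructed explicitly. Section \ref{sec3} interprets them for resistors and memristors, and Section \ref{sec4} lists some remaining questions. Three auxiliary lemmas are proved in the Appendix.

\begin{remark}
Chua and Curtin \cite{chuacurtin} synthesize reciprocal piecewise-linear multiports, but with the help of ideal transformers, which are not allowed here. The papers \cite{klimm,chen} show that three-terminal power-law networks have no equivalents of bounded size.

The closest earlier results are discrete. Admissible functions are smooth L-convex functions in the sense of \cite{murota}, and their Boolean counterparts are the submodular set functions. These can be represented by graph cuts with auxiliary nodes in the case of three variables \cite{billionnet}, but not always in the case of four \cite{zcj}. For four Boolean variables \v{Z}ivn\'y, Cohen and Jeavons \cite{zcj} give a finite test, in contrast with item 3. Alekseev, Podkopaeva and Szenes \cite[Theorem 5]{aps} realize every hive by optimal systems of paths in a planar graph. Our three-terminal step, Proposition \ref{propthree}, is a counterpart of their theorem for potentials instead of flows, with a different construction. The origins of other ideas are given where they are used.
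\end{remark}

\section{Nonlinear synthesis}
\label{sec2}

\subsection{The linear case}

Throughout, $\Gamma$ is a connected undirected graph on the nodes $1,\dots,n$, with $n\ge2$. A \emph{Laplacian matrix with graph $\Gamma$} is a symmetric matrix $L$ such that
\[
z^\top Lz=\sum_{\{i,j\}\in\Gamma}w_{ij}(z_i-z_j)^2
\]
with positive weights $w_{ij}$. Schur complements of Laplacian matrices are Laplacian matrices \cite{vds10}. Conversely, $L$ is synthesized by placing the conductance $w_{ij}$ between nodes $i$ and $j$.

We write $E=\one^\perp\subset\mR^n$, and $\Pi$ for the orthogonal projection onto $E$, so that $n|\Pi z|^2=\sum_{i<j}(z_i-z_j)^2$. A function is \emph{shift invariant} if $F(z+c\one)=F(z)$ for all $z$ and $c$. Furthermore $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a_+=a\vee0$.

\subsection{Admissible and synthesizable functions}

Following \cite{source}, a \emph{nonlinear network} is a finite connected directed graph in which each edge $j$ carries a strongly convex function $G_j:\mR\to\mR$, here taken to be of class $C^2$. Let $z\in\mR^n$ be the potentials of the boundary nodes, $u$ those of the central nodes, and $y_j$ the potential difference across edge $j$. Put
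\begin{equation}
\label{Khat}
K(u,z)=\sum_jG_j(y_j),\qquad \widehat K(z)=\inf_uK(u,z).
\end{equation}
The infimum is attained at the unique $u$ for which the nodal currents at the central nodes vanish, and $\nabla\widehat K(z)$ is the vector of boundary currents.

By \cite{source}, $\widehat K$ is shift invariant and its Hessian is a Schur complement of the Hessian of $K$, hence a Laplacian matrix. Two boundary nodes are adjacent in the graph of this matrix exactly when they are joined by a path all of whose intermediate nodes are central \cite{doerfler}. So this graph, the Kron reduced graph, does not depend on $z$, and $\widehat K$ is admissible in the following sense.

\begin{definition}
A function $F\in C^2(\mR^n)$ is \emph{$\Gamma$-admissible} if it is shift invariant and $\nabla^2F(z)$ is a Laplacian matrix with graph $\Gamma$ for every $z$.
\end{definition}

\begin{definition}
A function $F:\mR^n\to\mR$ is \emph{synthesizable} if there is a sequence of nonlinear networks whose functions $\widehat K$ converge to $F$ uniformly on bounded sets.
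\end{definition}

Since the functions $\widehat K$ are convex, pointwise convergence is enough. Moreover, if $F$ is differentiable, then the boundary currents converge to $\nabla F$ uniformly on bounded sets \cite[Theorems 10.8 and 25.7]{rock}.

The synthesizable functions form a convex cone, closed under pointwise limits. By Lemma \ref{lemclosure} this cone contains $\widehat K$ for every \emph{generalized network}, by which we mean any finite graph with arbitrary convex functions $G_j:\mR\to\mR$ for which \eqref{Khat} is finite. If the $x_i$ are node potentials plus constants, then
\begin{equation}
\label{gadgets}
\begin{aligned}
\max_{i\in S}x_i-x_0&=\min_s\Big[s-x_0+\sum_{i\in S}(x_i-s)_+\Big],\\
x_0-\min_{i\in R}x_i&=\min_t\Big[x_0-t+\sum_{i\in R}(t-x_i)_+\Big],\\
\Big(\max_{i\in S}x_i-\min_{i\in R}x_i\Big)_+&=\min_{s,t}\Big[\sum_{i\in S}(x_i-s)_++(s-t)_++\sum_{i\in R}(t-x_i)_+\Big].
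\end{aligned}
\end{equation}
Indeed, each bracket is at least the left-hand side, with equality for $s=\max_Sx_i$ and $t=\min_Rx_i$. Hence nonnegative multiples of the left-hand sides may be used as terms of $K$, at the price of extra central nodes $s,t$.

\subsection{Synthesis near a linear network}

The first construction uses central nodes that fill a ball in $E$. Short edges make the ball behave like a homogeneous medium with a prescribed nonlinear law, and linear resistors tie each of its points to the boundary nodes. These resistors are chosen so that, in the limit, the potential in the ball is an affine function of position, whatever the law of the medium. This is modelled on the uniform field inside an ellipsoidal inclusion \cite{eshelby}. The short edges implement the Hopf--Lax difference quotient for a convex function of a gradient.

\begin{proposition}
\label{propball}
Let $\phi:\mR^n\to\mR$ be convex and shift invariant, with a $1$-Lipschitz gradient. Then $\phi(z)+\frac12(n^2-2)|\Pi z|^2$ is synthesizable.
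\end{proposition}

\begin{proof}
All functions involved are shift invariant, so we consider only $z\in E$.

\emph{Step 1: finitely many slopes.} We claim that it suffices to treat functions of the form
\begin{equation}
\label{phi}
\phi(z)=\max_{\theta}\Big[p_\theta\cdot z-\tfrac12|p_\theta|^2-b_\theta\Big],\qquad
p_\theta=\sum_{k=1}^m\theta_kp_k,\quad b_\theta=\sum_{k=1}^m\theta_kb_k .
\end{equation}
Here $\theta$ ranges over the probability vectors, $b_k\in\mR$, and the $p_k$ belong to a lattice $\mathcal L$ spanning $E$.

Let $\phi^*$ be the convex conjugate on $E$ of the given function. The Lipschitz condition is equivalent to convexity of $V=\phi^*-\frac12|\cdot|^2$, see \cite{bc}. Take a dense sequence $z^k$ in $E$ and put $p_k=\nabla\phi(z^k)$, $b_k=V(p_k)$. Since $b_\theta\ge V(p_\theta)$, the right-hand side of \eqref{phi} is at most $\phi$. It is at least each of the tangent planes of $\phi$ at $z^1,\dots,z^m$. It therefore converges to $\phi$ as $m\to\infty$. As it depends continuously on $p_1,\dots,p_m$, these may be replaced by rational vectors, which lie in a common lattice. This proves the claim.

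\emph{Step 2: the network.} Let $r^2=1/(n(n-1))$. For small $h>0$ take one central node for each point of
\[
X_h=\{x\in h\mathcal L:\ |x|\le r\}.
\]
For these points $|x_i|\le|x|\,|\Pi e_i|\le1/n$. Put $\bar p=\max_k|p_k|$ and
\[
\rho_h(x)=\tfrac12\big((r-h\bar p)^2-|x|^2\big)_+ .
\]
Writing $\avg$ for the average over $x\in X_h$, define
\[
\begin{aligned}
K_h(u,z)={}&\avg\ \rho_h(x)\max_k\Big[\frac{u(x+hp_k)-u(x)}h-b_k\Big]\\
&+\avg\ \frac12\sum_{i=1}^n\Big(\frac1n+x_i\Big)\big(u(x)-z_i\big)^2 .
\end{aligned}
\]
Terms with $\rho_h(x)=0$ are omitted, and in the others $x+hp_k\in X_h$. The first line consists of terms \eqref{gadgets}, and the second of linear resistors. Since $X_h=-X_h$ and $z\in E$, the second line equals
\begin{equation}
\label{second}
\avg\Big[\tfrac12u(x)^2-u(x)\,x\cdot z\Big]+\frac{|z|^2}{2n}.
\end{equation}
As $h\to0$, averages over $X_h$ tend to averages over a ball of dimension $n-1$. With $\sigma=r^2/(n+1)=1/(n(n^2-1))$ this gives
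\begin{equation}
\label{moments}
\avg\rho_h\to\sigma,\qquad \avg\,(x\cdot a)(x\cdot a')\to\sigma\,a\cdot a'\quad(a,a'\in E).
\end{equation}

\emph{Step 3: its reduction.} Fix $z$, let $\theta$ attain the maximum in \eqref{phi}, and put $y=z-p_\theta$. The first-order condition for $\theta$ reads
\[
\max_k\,(p_k\cdot y-b_k)=p_\theta\cdot y-b_\theta .
\]
Substituting $u(x)=x\cdot y$ and using \eqref{second} and \eqref{moments}, we obtain
\[
\begin{aligned}
\limsup_{h\to0}\widehat K_h(z)&\le\sigma\big[p_\theta\cdot y-b_\theta+\tfrac12|y|^2-y\cdot z\big]+\frac{|z|^2}{2n}\\
&=-\sigma\big[b_\theta+\tfrac12|y|^2\big]+\frac{|z|^2}{2n}.
\end{aligned}
\]
For a lower bound let $u$ be arbitrary. Replace each maximum over $k$ by the mean with weights $\theta_k$, and sum by parts. The first line of $K_h$ is then seen to be at least $\avg(uj_h)-b_\theta\avg\rho_h$, where
\[
j_h(x)=\sum_k\theta_k\,\frac{\rho_h(x-hp_k)-\rho_h(x)}h .
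\]
Adding \eqref{second} and minimizing over each $u(x)$ separately gives
\[
\widehat K_h(z)\ge-b_\theta\avg\rho_h-\tfrac12\avg\big(x\cdot z-j_h(x)\big)^2+\frac{|z|^2}{2n}.
\]
In particular $\widehat K_h$ is finite. The functions $j_h$ are bounded uniformly in $h$, and $j_h(x)=x\cdot p_\theta+O(h)$ for $|x|\le r-2h\bar p$. By \eqref{moments} the lower bound thus converges to the upper bound. Finally $-b_\theta-\frac12|y|^2=\phi(z)-\frac12|z|^2$, so that
\[
\sigma^{-1}\widehat K_h(z)\to\phi(z)-\tfrac12|z|^2+\tfrac12(n^2-1)|z|^2 .
\]
This is the function in the statement.
\end{proof}

The convexity of $\phi$ can be traded for additional linear resistors.

\begin{theorem}
\label{thmuniv}
Let $R:\mR^n\to\mR$ be any shift invariant function with an $\ell$-Lipschitz gradient, $\ell>0$. Then $R(z)+n\ell\sum_{i<j}(z_i-z_j)^2$ is synthesizable.
\end{theorem}

\begin{proof}
Proposition \ref{propball} applies to $\phi=R/(2\ell)+\frac14|\Pi z|^2$, and shows that $R+\ell(n^2-\frac32)|\Pi z|^2$ is synthesizable. Add the linear network $\frac32\ell|\Pi z|^2$.
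\end{proof}

Theorem \ref{thmuniv} puts a resistor between every pair of boundary nodes. To respect a given graph $\Gamma$, we apply it separately to each \emph{clique} of $\Gamma$, that is, each set $C$ of at least two mutually adjacent nodes. This is possible by Lemma \ref{lemclique}, which splits a function into shift invariant parts depending only on the variables $z_C=(z_i)_{i\in C}$. We arrive at the local converse of Kron reduction.

\begin{theorem}
\label{thmlocal}
There is $\varepsilon_n>0$, depending only on $n$, such that the following holds for every $\Gamma$ and every $\Gamma$-admissible function $F$.
\begin{enumerate}
\item Let $L$ be a Laplacian matrix with graph $\Gamma$ and smallest weight $w$. If $\|\nabla^2F(z)-L\|\le\varepsilon_nw$ for all $z$, then $F$ is synthesizable.
\item Without any further assumption, every point of $\mR^n$ has a neighborhood on which $F$ coincides with a synthesizable $\Gamma$-admissible function.
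\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma \ref{lemclique}(b), $F-\frac12z^\top Lz$ equals $\sum_CR_C(z_C)$ up to a shift invariant affine function. Here each $R_C$ is shift invariant and has an $\ell$-Lipschitz gradient, with $\ell=\kappa_n\varepsilon_nw$. By Theorem \ref{thmuniv} each function
\[
R_C(z_C)+n\ell\sum_{\{i,j\}\subset C}(z_i-z_j)^2
\]
is synthesizable. Choose $\varepsilon_n=(2^{n+1}n\kappa_n)^{-1}$. There are fewer than $2^n$ cliques, so the quadratic terms just added have total coefficient at most $w/2$ on each edge of $\Gamma$. They can therefore be taken out of $\frac12z^\top Lz$, leaving a linear network.

2. Fix a point $z^0$, and let $Q$ be the Taylor polynomial of $F$ of degree two at $z^0$. Decompose $F$ by Lemma \ref{lemclique}(a) and subtract from each part its own Taylor polynomial. This gives $F=Q+\sum_CR_C(z_C)$, where each $R_C$ is $C^2$, shift invariant, and vanishes at $z^0_C$ together with its first and second derivatives.

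Let $\chi$ be a smooth function on $\mR$ with compact support, equal to $1$ near $0$. Multiply $R_C$ by $\chi(|\Pi_C(z_C-z_C^0)|^2/\delta^2)$, with $\Pi_C$ the analogue of $\Pi$ in $\mR^C$. On the support of this factor $R_C=o(\delta^2)$, $\nabla R_C=o(\delta)$ and $\nabla^2R_C=o(1)$. Hence the Hessian of the product tends to zero uniformly as $\delta\to0$. For small $\delta$ the modified sum is $\Gamma$-admissible, equals $F$ near $z^0$, and satisfies part 1 with $L=\nabla^2F(z^0)$.
\end{proof}

\subsection{Three boundary nodes}

For $n=3$ no smallness condition is needed. Call $F$ \emph{submodular} if
\[
F(z+se_i)+F(z+te_j)\ge F(z)+F(z+se_i+te_j)
\]
for all $z$, $i\ne j$ and $s,t\ge0$. For $C^2$ functions this means $\partial_i\partial_jF\le0$. In particular all admissible functions, and hence all synthesizable functions, are submodular.

\begin{proposition}
\label{propthree}
Every continuous, shift invariant and submodular function $F:\mR^3\to\mR$ is synthesizable.
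\end{proposition}

\begin{proof}
Throughout the proof $\{i,j,k\}=\{1,2,3\}$.

\emph{Step 1: interpolation.} For $h>0$ the vectors $a_k=h\Pi e_k$ have sum zero and generate a triangular lattice in the plane $E$. Let $f$ be the shift invariant function that is affine on each lattice triangle and equals $F$ at the lattice points. Then $f\to F$ as $h\to0$, so it suffices to synthesize $f$.

For a lattice point $p$ write $g(p)=z-p$. The line through $p$ in direction $a_k$ is the set where $g_i(p)=g_j(p)$. Near an interior point of the segment $s=[p,p+a_k]$, the function $f$ is an affine function plus $\frac12c_s|g_i(p)-g_j(p)|$. We call $c_s$ the \emph{crease} of $f$ along $s$. It is given by
\[
hc_s=F(p-a_i)+F(p-a_j)-F(p)-F(p-a_i-a_j),
\]
and is nonnegative by submodularity and shift invariance. This formula also shows that
\[
w_p:=c_{[p,p+a_k]}-c_{[p-a_k,p]}=\frac1h\sum_{l=1}^3\big(F(p-a_l)-F(p+a_l)\big)
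\]
does not depend on $k$.

\emph{Step 2: the network.} Take a central node for each lattice point of a large regular hexagon whose sides lie on lattice lines. A \emph{row} in direction $k$ is a maximal sequence $p^0,\dots,p^m$ of such points with $p^l=p^{l-1}+a_k$. Each point lies in three rows. For a given row write $u^l=u(p^l)$ and $g^l=g(p^l)$. Let $c_l$ be the crease along $[p^l-a_k,p^l]$, and $c_{m+1}$ the crease along $[p^m,p^m+a_k]$. Using \eqref{gadgets}, define
\[
\begin{aligned}
K(u,z)={}&\sum_pw_p\,(u(p)-z_1)+\sum_{\rm rows}\ \sum_{l=1}^mc_l\,\big(u^l-u^{l-1}-\tfrac h3\big)_+\\
&+\sum_{\rm rows}\Big[c_0\,\big(u^0\vee g_i^0\vee g_j^0-z_1\big)+c_{m+1}\big(z_1-u^m\wedge g_i^m\wedge g_j^m\big)\Big].
\end{aligned}
\]
The edges in the first sum have linear $G_j$, so the signs of the $w_p$ are immaterial.

\emph{Step 3: the minimizer.} We claim that $K$ is minimized by $u_*(p)=\med g(p)$, the median of the three components. Since $g^l=g^{l-1}-he_k+\frac h3\one$, the second sum vanishes at $u_*$. Moreover the median lies between $g_i$ and $g_j$. Hence
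\begin{equation}
\label{diff}
K(u,z)-K(u_*,z)=\sum_pw_p\,(u(p)-u_*(p))+\sum_{\rm rows}P,
\end{equation}
where for each row
\[
P=c_0\big(u^0-g_i^0\vee g_j^0\big)_++\sum_{l=1}^mc_l\big(u^l-u^{l-1}-\tfrac h3\big)_++c_{m+1}\big(g_i^m\wedge g_j^m-u^m\big)_+ .
\]
For $v\in\mR$ and $g\in\mR^3$ put
\[
\begin{aligned}
H_k(v,g)={}&(v-g_i\vee g_j)_+-\tfrac23(v-\max g)_+\\
&-(g_i\wedge g_j-v)_++\tfrac23(\min g-v)_+ .
\end{aligned}
\]
Ordering the components of $g$ shows that $H_1+H_2+H_3=v-\med g$. The function $H_k$ is nondecreasing and $1$-Lipschitz in $v$, nondecreasing in $g_k$, and invariant under a common shift of $v$ and $g$. It also satisfies
\[
-(g_i\wedge g_j-v)_+\le H_k(v,g)\le(v-g_i\vee g_j)_+ .
\]
Along a row in direction $k$, the numbers $H^l=H_k(u^l,g^l)$ therefore obey
\[
H^l=H_k\big(u^l-\tfrac h3,\ g^{l-1}-he_k\big)\le H^{l-1}+\big(u^l-u^{l-1}-\tfrac h3\big)_+ .
\]
Since $w_{p^l}=c_{l+1}-c_l$, summation by parts gives
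\[
\sum_{l=0}^mw_{p^l}H^l=c_{m+1}H^m-c_0H^0-\sum_{l=1}^mc_l\,(H^l-H^{l-1})\ \ge\ -P .
\]
Adding this over all rows shows that \eqref{diff} is nonnegative, as claimed.

\emph{Step 4: the minimum.} Up to an affine function,
\[
\widehat K(z)=\sum_pw_p\med(z-p)+\sum_{\rm rows}\tfrac12(c_0+c_{m+1})\,|g_i^0-g_j^0| .
\]
This is affine on each lattice triangle. Let $z$ be near an interior point of a segment $[p^{l-1},p^l]$ of a row. Then $\med g^t$ equals $g^t_i\vee g^t_j$ for $t<l$ and $g^t_i\wedge g^t_j$ for $t\ge l$, while the terms of all other points and rows are affine. So the crease of $\widehat K$ along this segment is
\[
(c_l-c_0)-(c_{m+1}-c_l)+(c_0+c_{m+1})=2c_l .
\]
It follows that $\frac12\widehat K-f$ is affine on the hexagon. Thus $f$ agrees on the hexagon with a synthesizable function, and it remains to let the hexagon grow.
\end{proof}

\subsection{Four boundary nodes}

With four boundary nodes new constraints appear. For $N\ge1$ and $F:\mR^4\to\mR$ put
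\[
\begin{aligned}
A(F)&=F(1,0,0,0)+F(0,1,0,0)-F(0,0,0,0)-F(1,1,0,0),\\
B_{st}(F)&=\sum_{k=0}^NF(s,t,k,N-k)-\sum_{k=1}^NF(s,t,k,N+1-k)-F(s,t,0,0),\\
\Lambda_N(F)&=A(F)+B_{10}(F)+B_{01}(F)-B_{00}(F).
\end{aligned}
\]
If $F$ has more than four variables, the others are set to zero. Call $[i-1,i]\times[j-1,j]$ the \emph{cell} $(i,j)$. The cells with $i,j\ge1$ and $i+j\le N+1$ form the \emph{staircase}. By telescoping, $-B_{st}(F)$ is the sum of the mixed second differences of $F(s,t,\cdot,\cdot)$ over the cells of the staircase. Hence $\Lambda_N$ vanishes on any function that omits one of $z_1,z_2$ and also one of $z_3,z_4$.

\begin{proposition}
\label{propineq}
Every synthesizable function $F$ satisfies $\Lambda_N(F)\ge0$ for all $N$.
\end{proposition}

\begin{proof}
By Lemma \ref{lemrank} it suffices to prove this for
\[
F(s,t,i,j)=\dim(sU_1+tU_2+X_i+Y_j),
\]
where $U_1$, $U_2$, $0=X_0\subset\dots\subset X_N$ and $0=Y_0\subset\dots\subset Y_N$ are subspaces of a finite-dimensional vector space. Put $S_k=X_k\cap Y_{N+1-k}$ and $S=S_1+\dots+S_N$. For $1\le k<N$,
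\[
(S_1+\dots+S_k)\cap S_{k+1}\subset X_k\cap Y_{N-k}\subset S_k\cap S_{k+1},
\]
so these three spaces are equal. Using $\dim(X+Y)=\dim X+\dim Y-\dim(X\cap Y)$ we get
\[
B_{00}=\sum_{k=1}^N\dim S_k-\sum_{k=1}^{N-1}\dim(X_k\cap Y_{N-k})=\dim S .
\]
The same computation modulo $U_1$ identifies $B_{10}$ with the dimension of a space that contains the image of $S$. Thus $B_{10}\ge\dim S-\dim(S\cap U_1)$, and likewise for $B_{01}$. As $A=\dim(U_1\cap U_2)$,
\[
\Lambda_N\ge\dim(U_1\cap U_2)+\dim S-\dim(S\cap U_1)-\dim(S\cap U_2).
\]
This is nonnegative, because $S\cap U_1$ and $S\cap U_2$ have their sum in $S$ and their intersection in $U_1\cap U_2$.
\end{proof}

\begin{remark}
For $N=1$ this is Ingleton's inequality \cite{ingleton}, which is also the obstruction to graph cut representations found in \cite{zcj}. The space $S$ plays the role of the common information in \cite{hammer}. An infinite family of rank inequalities appears in \cite{kinser}, and inequalities indexed by staircases occur for Hilbert series in \cite{katthaen}. What matters here is that the number of terminals stays equal to four, and that for large $N$ the inequality does not follow from conditions at few points, as we show next.
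\end{remark}

\begin{proposition}
\label{propslab}
For every $N\ge2$ there are shift invariant Lipschitz functions $F_0,\beta_1,\dots,\beta_{N-1}$ on $\mR^4$ such that $\Lambda_N(F_0)=-1$, each $F_0+\beta_k$ is synthesizable, and
\[
\beta_k(z)=0\quad\mbox{whenever}\quad|z_3-z_4-(2k-N)|\ge1 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the cone of synthesizable Lipschitz functions with $\Lambda_N=0$. For integers $i,j\ge1$ with $i+j\ge N$ put $\xi=(z_1,z_2,z_3-i+1,z_4-j+1)$ and
\[
[S|R]_{ij}=\Big(\max_{a\in S}\xi_a-\min_{a\in R}\xi_a\Big)_+ .
\]
These functions are synthesizable by \eqref{gadgets}. We claim that
\begin{equation}
\label{tight}
\begin{array}{ll}
{[234|1]}_{ij}\in\mathcal T&\mbox{if }i+j\in\{N,N+1\},\\[1mm]
{[24|13]}_{ij},\ [24|3]_{ij},\ [1|24]_{ij}\in\mathcal T&\mbox{if }i+j=N+2 .
\end{array}
\end{equation}
At integer points $[S|R]_{ij}=\sum_{l\in\mZ}(\max_Sx^l_a)(1-\min_Rx^l_a)$, where $x_a^l$ is $1$ if $\xi_a\ge l$ and $0$ otherwise. We evaluate $\Lambda_N$ on each term, recalling that it only uses $z_1,z_2\in\{0,1\}$.
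\begin{itemize}
\item For $l\le0$ we have $x_1^l=x_2^l=1$. In each of the four cases the term then depends on at most one variable, and contributes nothing.
\item For $l\ge2$ we have $x_1^l=x_2^l=0$, so $A=0$. The only cell on which both $x_3^l$ and $x_4^l$ vary is $(i+l-1,j+l-1)$, which is outside the staircase. So again there is no contribution.
\item For $l=1$ we have $x_1^1=z_1$ and $x_2^1=z_2$, the relevant cell is $(i,j)$, and $A$ is evaluated at $x_3^1=x_4^1=0$. In the first line of \eqref{tight} this gives $A=B_{00}=1$ and $B_{10}=B_{01}=0$. In the second line the cell is outside the staircase, so all $B_{st}$ vanish. The three terms reduce to $z_2$, $z_2$ and $z_1$ at $x_3^1=x_4^1=0$, so $A=0$ as well.
\end{itemize}
This proves \eqref{tight}. Next, omitting the subscripts $ij$, there are the identities
\[
\begin{aligned}
{[234|1]}+[24|13]&=[24|1]+[24|3]+[3|1],\\
{[24|1]}+[1|24]&=\tfrac12\big(|\xi_1-\xi_2|+|\xi_1-\xi_4|+|\xi_2-\xi_4|\big).
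\end{aligned}
\]
The first follows by distinguishing $\xi_3\le\xi_1$ and $\xi_3\ge\xi_1$. In the second, both sides are the largest minus the smallest of $\xi_1,\xi_2,\xi_4$. The functions $[3|1]$, $|\xi_1-\xi_4|$ and $|\xi_2-\xi_4|$ belong to $\mathcal T$. With $M_{ij}=[234|1]_{ij}$ and $e(z)=\frac12|z_1-z_2|$ we conclude that
\begin{equation}
\label{equiv}
M_{ij}-e\in\mathcal T-\mathcal T\qquad\mbox{if }i+j=N+2 .
\end{equation}

Now define
\[
\beta_k=M_{k+1,N-k+1}-M_{k,N-k+1}-M_{k+1,N-k}+M_{k,N-k}.
\]
If $z_3-z_4\ge2k-N+1$, then $\xi_3\ge\xi_4$ in all four terms. They then do not depend on their second index, and $\beta_k(z)=0$. The case $z_3-z_4\le2k-N-1$ is symmetric.

By \eqref{tight} and \eqref{equiv}, $\beta_k-e=T_k-T_k'$ with $T_k,T_k'\in\mathcal T$. Put $F_0=\sum_kT_k'-e$. Then $\Lambda_N(F_0)=-\Lambda_N(e)=-1$, while $F_0+\beta_k=T_k+\sum_{l\ne k}T_l'$ is synthesizable.
\end{proof}

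Together, the last three propositions determine when the global converse of Kron reduction holds.

\begin{theorem}
\label{thmglobal}
\begin{enumerate}
\item If $\Gamma$ does not contain $K_4$, then every $\Gamma$-admissible function is synthesizable.
\item If $\Gamma$ contains $K_4$, then for every $m\ge1$ there is a $\Gamma$-admissible function $F\in C^\infty(\mR^n)$ with the following properties. It is not synthesizable, but for any $m$ points of $\mR^n$ some synthesizable $\Gamma$-admissible function coincides with $F$ on a neighborhood of all these points.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma \ref{lemclique}(a), $F$ is the sum of an affine function and of shift invariant $C^2$ functions $F_C$, where $C$ runs over the edges and triangles of $\Gamma$. These need not be submodular, but this can be repaired. Fix an edge $\{i,j\}$ and put $y=z_i-z_j$. Then
\[
0<-\partial_i\partial_jF=c(y)+\sum_kc_k(y,z_k-z_j),
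\]
where $k$ runs over the common neighbors of $i$ and $j$, $c=-\partial_i\partial_jF_{\{i,j\}}$ and $c_k=-\partial_i\partial_jF_{\{i,j,k\}}$. Let $\mu_k(y)=\inf_tc_k(y,t)$. Since the $z_k$ vary independently, $c+\sum_k\mu_k\ge0$. The $\mu_k$ are upper semicontinuous and locally bounded above, so by this inequality they are locally bounded.

Let $G_k$ be a second primitive of $\mu_k$. Subtract $G_k(z_i-z_j)$ from $F_{\{i,j,k\}}$ and add it to $F_{\{i,j\}}$. Now every term has $\partial_i\partial_j\le0$ in the sense of distributions, and no other mixed derivative has changed. After this has been done for all edges, each edge term is a convex function of a potential difference, and each triangle term is covered by Proposition \ref{propthree}.

2. Let $1,2,3,4$ be mutually adjacent, and apply Proposition \ref{propslab} with $N=2m+2$. Let $\varphi$ be a smooth probability density supported in $[-\delta,\delta]^4$, with $0<\delta<\frac12$, and put
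\[
F=F_0*\varphi+\delta\sum_{\{i,j\}\in\Gamma}(z_i-z_j)^2,\qquad F_k=F+\beta_k*\varphi\quad(1\le k<N).
\]
For small $\delta$ we have $\Lambda_N(F)<0$, so $F$ is not synthesizable by Proposition \ref{propineq}. By Lemma \ref{lemclosure}, the smooth function $(F_0+\beta_k)*\varphi$ of $z_1,\dots,z_4$ is synthesizable, and hence submodular. So $F_k$ is synthesizable and $\Gamma$-admissible.

Furthermore $F_k=F$ outside the closed slab $|z_3-z_4-(2k-N)|\le1+2\delta$. There are $2m+1$ slabs, and no point lies in more than two of them. Any $m$ points therefore avoid one slab, and $F$ equals the corresponding $F_k$ near all of them. In particular $F$ is itself $\Gamma$-admissible.
\end{proof}

\begin{remark}
If $\Gamma$ has no triangles, only edge terms occur in part 1. Then $F=\sum_{\{i,j\}\in\Gamma}G_{ij}(z_i-z_j)$ exactly, with $G_{ij}''>0$. Thus the elimination of central nodes obtained in \cite{source} for acyclic reduced graphs is possible for all triangle-free ones.
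\end{remark}

\section{Consequences for resistor and memristor networks}
\label{sec3}

\subsection{Resistors}

For resistors, $G_j$ is the co-content of edge $j$ and $G_j'$ is its current as a function of its voltage. Our definitions allow $G_j'(0)\ne0$, that is, built-in sources. These can be avoided whenever the prescribed function satisfies $\nabla F(0)=0$. Indeed, let $y_j^0$ be the edge voltages of an approximating network at $z=0$, and replace $G_j(y)$ by
\[
G_j(y+y_j^0)-G_j'(y_j^0)\,y .
\]
All characteristics now pass through the origin, so that all resistors are passive. Since the nodal currents at the central nodes were zero, $\widehat K$ changes only by the term $-\nabla\widehat K(0)\cdot z$, which tends to zero along the approximating sequence.

Now let $z\mapsto J(z)$ be any $C^1$ law for the currents of an $n$-terminal device, with $\one^\top J=0$ and with a bounded symmetric Jacobian matrix. No monotonicity is assumed. Then $J=\nabla R$ with $R$ as in Theorem \ref{thmuniv}. Hence $J$ is approximated by networks of monotone two-terminal resistors, in parallel with one fixed negative linear resistor between each pair of terminals. No transformers or controlled sources are required.

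\begin{example}
Consider the law
\[
J(z)=\Big(1+\frac{a}{\sqrt{1+|\Pi z|^2}}\Big)\,\Pi z .
\]
It describes a star of $n$ equal resistors whose common conductance depends on the root mean square of \emph{all} their voltages. The function $\sqrt{1+|\Pi z|^2}$ is convex and has a $1$-Lipschitz gradient. By Proposition \ref{propball}, for $0\le a\le1/(n^2-2)$ this law is a limit of networks of passive resistors, each of which responds only to its own voltage.
\end{example}

\begin{example}
Place four terminals on a circle in the order $1,3,2,4$. By \cite{cim}, a Laplacian matrix with graph $K_4$ comes from a planar linear network inside the circle if and only if $w_{13}w_{24}\ge w_{12}w_{34}$ and $w_{14}w_{23}\ge w_{12}w_{34}$. This criterion has no pointwise nonlinear version. The function $F$ constructed in Theorem \ref{thmglobal} for $\Gamma=K_4$ has a bounded Hessian. Add to it a large multiple of
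\[
(z_1-z_3)^2+(z_3-z_2)^2+(z_2-z_4)^2+(z_4-z_1)^2 .
\]
The Hessian then satisfies both inequalities everywhere, while $\Lambda_N$ is unchanged. So every linearization of the resulting device is a planar resistor network, and yet the device is not a limit of nonlinear networks, planar or otherwise.
\end{example}

\subsection{Memristors}

For flux-controlled memristors, $z$ collects the nodal fluxes at the boundary, $\nabla\widehat K(z)$ the nodal charges, and $\nabla^2\widehat K(z)$ is the effective memductance matrix; see \cite{source}. Suppose that an admissible charge--flux law is prescribed. With three terminals, Theorem \ref{thmglobal} provides memristor networks that reproduce the charges to any accuracy, uniformly over all voltage signals whose fluxes stay in a given bounded set. With more terminals, Theorem \ref{thmlocal} gives the same conclusion as long as the fluxes stay near a given value.

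\section{Outlook}
\label{sec4}

The Laplacian property of the Hessian, found in \cite{source}, is the only local constraint on limits of Kron reductions. Its global strength is governed by the largest clique of the reduced graph. For cliques of size two the property yields a network without central nodes. For size three it yields a limit of networks. From size four on it has to be supplemented by conditions that involve arbitrarily many operating points.

Several questions remain. The constant $n^2-2$ in Proposition \ref{propball} has not been optimized. For $n\ge3$ it cannot be lowered below $(n-2)/2$, since submodularity then fails for $\phi(z)=\frac12(v\cdot z)^2$, with $v$ the unit vector along $\Pi(e_1+e_2)$. We do not know its true order of growth. For four terminals it would be valuable to complete the inequalities $\Lambda_N\ge0$ to an explicit list of necessary and sufficient conditions. Finally, our synthesis is approximate. For three terminals and $F\in C^2$, the construction reaches accuracy $\varepsilon$ on a bounded set with $O(1/\varepsilon)$ edges. We have not determined the optimal size, nor which functions are realized exactly by a finite network.

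\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}
\label{lemclosure}
The synthesizable functions form a convex cone. It is closed under finite-valued pointwise limits, translations, and convolution with continuous probability densities of compact support. It contains $\widehat K$ for every generalized network. In particular it contains the shift invariant affine functions, and the synthesizable functions of any subset of the variables.
\end{lemma}

\begin{proof}
Sums correspond to parallel connection, and positive multiples to scaling of the $G_j$. Translations correspond to translating the arguments of the $G_j$ on the edges at the boundary nodes. Pointwise convergence of finite convex functions is uniform on bounded sets, so a diagonal argument gives closedness. Convolutions are pointwise limits of Riemann sums.

Given a generalized network, make it connected by adding edges with $G_j=0$. Let $\varphi$ be an even smooth probability density of compact support, and replace $G_j(y)$ by $\int G_j(y+\varepsilon t)\varphi(t)\,dt+\varepsilon y^2$. These functions are smooth and strongly convex, and they decrease to $G_j$ as $\varepsilon\downarrow0$. The infima over $\varepsilon$ and $u$ can be interchanged, so the reduced functions decrease to $\widehat K$.
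\end{proof}

\begin{lemma}
\label{lemclique}
Let $F\in C^1(\mR^n)$ be shift invariant, with $\partial_i\partial_jF=0$ whenever $i\ne j$ are not adjacent in $\Gamma$. In each of the following cases $F$ is the sum of an affine function and of shift invariant functions $F_C(z_C)$, indexed by the cliques of $\Gamma$.
\begin{enumerate}
\item[(a)] If $F\in C^2$, then the $F_C$ can be chosen in $C^2$.
\item[(b)] If $\nabla F$ is $\ell$-Lipschitz, then the $F_C$ can be chosen with $\kappa_n\ell$-Lipschitz gradients, where $\kappa_n$ depends only on $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Derivatives are taken in the sense of distributions, and $\partial_C=\prod_{i\in C}\partial_i$. Consider the family of sets $C$ with $|C|\ge2$ and $\partial_CF\ne0$. It consists of cliques, and with each member it contains all its subsets of size at least two. If the family is empty, then the Hessian of $F$ is diagonal with zero row sums, so $F$ is affine.

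Otherwise let $C$ be a maximal member. We construct a shift invariant function $F_C(z_C)$ with $\partial_CF_C=\partial_CF$. It will be $C^2$ in case (a), and have a $(1+\sqrt n)\ell$-Lipschitz gradient in case (b). Replacing $F$ by $F-F_C$ makes the family strictly smaller, so the lemma follows after at most $2^n$ such steps.

By maximality, $\partial_CF$ does not depend on the variables outside $C$, and neither do the corresponding mixed differences of $F$. So $f(z_C)=F(z_C,0)$ satisfies $\partial_Cf=\partial_CF$, which is shift invariant. For $T>0$ put
\[
f_T(z_C)=\frac1T\int_0^Tf(z_C+t\one)\,dt,\qquad
q_T=\one^\top\nabla f_T=\frac{f(\cdot+T\one)-f}T .
\]
Then $\partial_Cf_T=\partial_CF$ and $\partial_Cq_T=0$.

(a) Let $Z_i$ be the operator that sets $z_i=0$. Expanding $\prod_{i\in C}(I-Z_i)q_1=0$ gives $q_1=\sum_{i\in C}q^i$, where $q^i$ is $C^2$ and does not depend on $z_i$. Choose $j(i)\in C\setminus\{i\}$. The function
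\[
k^i(z_C)=\int_0^{z_{j(i)}}q^i(z_C-t\one)\,dt
\]
is $C^2$, does not depend on $z_i$, and satisfies $\one^\top\nabla k^i=q^i$. Take $F_C=f_1-\sum_ik^i$.

(b) Subtract from $f_T$ its Taylor polynomial of degree one at $0$. The resulting functions have $\ell$-Lipschitz gradients. Along a sequence $T\to\infty$ they therefore converge, locally uniformly together with their gradients, to a function $g$ with the same property and with $\partial_Cg=\partial_CF$. Since $\nabla q_T$ is $(2\ell/T)$-Lipschitz, the function $\one^\top\nabla g=\lim(q_T-q_T(0))$ is linear, say $a\cdot z_C$. Here $|a|\le\sqrt n\,\ell$. Take $F_C=g-\frac12\sum_{i\in C}a_iz_i^2$.
\end{proof}

The last lemma combines the threshold encoding of convex energies \cite{ishikawa} with a version of the linear representability of gammoids \cite{mason}.

\begin{lemma}
\label{lemrank}
Let $F$ be synthesizable, $n\ge4$. On the grid $\{0,1\}^2\times\{0,\dots,N\}^2\times\{0\}^{n-4}$, it is a limit of functions
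\[
\lambda\dim(z_1U_1+z_2U_2+X_{z_3}+Y_{z_4})+\sum_{i=1}^4f_i(z_i).
\]
Here $\lambda>0$, and $U_1$, $U_2$, $0=X_0\subset\dots\subset X_N$, $0=Y_0\subset\dots\subset Y_N$ are subspaces of a finite-dimensional real vector space.
\end{lemma}

\begin{proof}
We may assume that $F=\widehat K$ for a nonlinear network. Let $\theta_0<\dots<\theta_M$ be all the values taken by the node potentials, boundary and central, as $z$ runs over the grid. Restricting the central potentials to these values does not change $\widehat K$ on the grid. Encode the potential of a node $v$ by the bits $x_{v,l}$, $1\le l\le M$, which indicate whether it is at least $\theta_l$.

The term $G_j$ of an edge from $v$ to $v'$ is an affine function of the bits plus a combination of the products $x_{v,l}x_{v',l'}$. The coefficients of these products are mixed differences of $(a,b)\mapsto G_j(a-b)$, and are nonpositive by convexity. Add a large multiple of $x_{v,l+1}(1-x_{v,l})$ for all central $v$ and all $l<M$. The central bits can then be minimized over without constraints. As $-xx'=x\vee x'-x-x'$, it follows that $\widehat K$ is the minimum over the central bits of
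\[
\sum_{\alpha,\beta}c_{\alpha\beta}\,(x_\alpha\vee x_\beta)+a(x),\qquad c_{\alpha\beta}\ge0,\quad a\mbox{ affine}.
\]
By approximation and scaling we may take all coefficients to be integers. Introduce $c_{\alpha\beta}$ basis vectors for each pair $\alpha,\beta$, and let $V_\alpha$ be spanned by those whose pair contains $\alpha$. The function then takes the form
\begin{equation}
\label{rank}
\dim\sum_{\alpha:\,x_\alpha=1}V_\alpha+a(x).
\end{equation}

This form is preserved by minimizing over one bit $x_\beta$. Indeed, let $-w$ be the coefficient of $x_\beta$ in $a$. If $w\le0$, the minimum is attained at $x_\beta=0$. If $w>0$, let $W$ be spanned by $w$ generic vectors of $V_\beta$. For each of the finitely many sums $V$ of the other subspaces,
\[
\min\big(\dim V,\ \dim(V+V_\beta)-w\big)=\dim(V+W)-w .
\]
Passing to the quotient by $W$ restores the form \eqref{rank}.

Eliminate all central bits in this way. Finally, pass to the quotient by the sum of those $V_\alpha$ whose bits equal $1$ at $z=0$. The remaining bits of each boundary node switch on one after the other as its potential increases, which gives the stated form.
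\end{proof}

\end{document}
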